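# Censored Quantile Regression Without a Model for the Lower Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential estimators of the censored quantile regression process need a starting point. They obtain one by assuming that all lower quantiles are linear, or that nothing is censored below the lowest level of interest. The usual alternative is to smooth over the covariates. We show that covariate effects can be estimated with none of these devices. Linearity is assumed only on a window of quantile levels, which may be arbitrarily short, and the lower tail is left unmodelled. We prove that the hazard on the window determines the coefficient curve up to one scalar that labels the levels, and we classify all exceptions. That scalar admits no uniformly consistent estimator. Away from the exceptions, the curve itself is estimable at rate $\sqrt{p/n}$ when it is bent, $(p/n)^{1/4}$ in location–scale models, and $(p/n)^{1/6}$ in the worst case, with $s\log(ep/s)$ replacing $p$ under sparsity. All three powers of $n$ are minimax optimal. One confidence set, valid at every sample size, attains them adaptively. For bent curves we also give a polynomial-time estimator, valid when the probability of early censoring is below a constant.

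## 1. Introduction

In survival studies, a linear model often describes the central quantiles much better than the earliest failures. In the Colorado uranium miners data, for example, Leng and Tong [13] found a roughly linear median, strongly nonlinear lower quantiles, and censoring that depends on the covariates. Without censoring, the lower quantiles could simply be ignored. With censoring, they determine how the mass of early dropouts should be redistributed.

Censored quantile regression (CQR) under conditionally independent censoring has dealt with this in two main ways. The sequential methods of Portnoy [16] and Peng and Huang [15] need no model for the censoring time, but they work upward from the bottom of the distribution. As Huang [9] points out, they require linearity from level zero to the level of interest. He, Pan, Tan and Zhou [7], whose work motivates ours, assume linearity only on a window $[\tau_L,\tau_U]$, but exclude censoring below $\tau_L$. They obtain the rate $\sqrt{(p+\log n)/n}$ in growing dimension and $\sqrt{s\log(p)/n}$ under sparsity. The same exclusion appears in [22] and in the recent paper [10]. Local methods [21, 13, 2] need linearity at one level only, but estimate a conditional distribution nonparametrically and so suffer from the curse of dimensionality. Moment inequalities [11] avoid smoothing, but for point identification they need enough covariate values that are free of early censoring.

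This leaves a basic question: what can be learned in the window model of [7] when subjects are censored below the window? The usable information is the hazard on the window, which gives the cumulative hazard only up to an unknown function of all the covariates. One might expect the curse of dimensionality to return for every coefficient.

We show that it typically affects exactly one scalar. Take a trial starting hyperplane and move each of its points upward by a fixed amount of cumulative hazard. A true quantile hyperplane stays flat, while a false one bends unless the model belongs to an explicit exceptional family. The amount of bending determines the rates in Table 1. The argument uses no information from below the window, so it also covers delayed entry in which nobody is observed at early times.

**Table 1.** What can be recovered from the window. The first three rows concern curves separated from the exceptional family.

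| Coefficient curve | Result |
|---|---|
| Bent | error $\sqrt{p/n}$ |
| Straight (location–scale) | error $(p/n)^{1/4}$ |
| Arbitrary | error at most $(p/n)^{1/6}$ |
| Exceptional, not generalized Pareto | at most two curves share the hazard |
| Generalized Pareto location–scale | slopes not determined by the hazard |

Several ingredients have precedents. Our target is a regression version of Doksum's shift function [3]. Lai and Ying [12] estimate slopes from truncated and censored data when a pure location model is known to hold. With one covariate, our classification is closely related to the Graf–Sauer theorem on hexagonal webs of lines [6]; we need, and prove, a quantitative version that is free of the dimension. Indicator instruments follow [4], the Rademacher threshold follows [1], and the mixtures in our lower bounds follow an idea of [17]. The exponents $1/4$ and $1/6$ also occur in other singular models [18, 8]. To our knowledge, the classification and the rates are new for quantile regression, even in fixed dimension.

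Section 2 gives the model and the procedure. Section 3 contains the identification theorem and the upper and lower bounds. Section 4 presents the polynomial-time algorithm, and Section 5 discusses limitations. The main proofs are in the appendices.

NOTATION. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\mathbb P_n$ for the sample mean. For a curve on $[0,\ell]$, $\|b\|_\infty=\sup_u\|b(u)\|$. We put $\langle r\rangle=|r|\wedge1$ and $H(\tau)=-\log(1-\tau)$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, never depend on $(n,p,s)$. In the upper bounds they depend only on the quantities $(L,\ell,\delta)$ introduced below.

## 2. Censored Quantile Regression on a Window

Let $z$ be the response and $x=(1,w^{\mathrm T})^{\mathrm T}\in\mathbb R^p$ the covariate vector, with $p\ge2$. We assume
$$F_{z|x}^{-1}(\tau)=x^{\mathrm T}\beta^*(\tau),\qquad \tau\in[\tau_L,\tau_U]\subset(0,1),\tag{1}$$
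where the right side is continuous and strictly increasing in $\tau$. The censoring time $C$ and the entry time $V$ are jointly independent of $z$ given $x$. Put $y=z\wedge C$ and $\Delta=1(z\le C)$. We observe $n$ independent copies of $(x,V,y,\Delta)$ given $V<y$, and expectations refer to this law. Ordinary right censoring is the case $V=-\infty$.

### 2.1. Martingale equations without an initial condition

We locate the window by a time rather than by a level. Let $x_0=(1,0,\dots,0)^{\mathrm T}$ be a reference profile. The analyst specifies a time $t_0=x_0^{\mathrm T}\beta^*(\tau_0)$ whose level $\tau_0$ is unknown. Define
$$\beta(u)=\beta^*(\tau)\quad\text{for } u=H(\tau)-H(\tau_0),\qquad Q_x(u)=x^{\mathrm T}\beta(u).$$
We assume that the levels with $u\in I=(-\delta,\ell+\delta)$ lie in the window, where $\ell,\delta>0$ may be arbitrarily small. The target is $\beta$ on $[0,\ell]$.

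Write $\beta=(\phi,\psi)$ for the intercept and the slopes. A subject with profile $x_0$ who fails at time $\phi(u)$ has the same rank as a subject with profile $x$ who fails at $\phi(u)+w^{\mathrm T}\psi(u)$. Thus $\beta$ contains all quantile treatment effects in the sense of [3]. It differs from $\beta^*$ only through the scalar $\tau_0$.

Let $N(t)=\Delta1(y\le t)$ and $Y(t)=1(V<t\le y)$, with conditional means $G(t|x)$ and $R(t|x)$. By conditional independence, $dG$ equals $R$ times the conditional hazard measure of $z$. Hence
$$G(Q_x(u')|x)-G(Q_x(u)|x)=\int_u^{u'}R(Q_x(t)|x)\,dt,\qquad u,u'\in I.\tag{2}$$
For a candidate curve $b$, define
$$M_b(u)=N(x^{\mathrm T}b(u))-N(x^{\mathrm T}b(0))-\int_0^uY(x^{\mathrm T}b(t))\,dt .$$
Then $\mathbb E\{M_\beta(u)|x\}=0$. These are the increments of the martingale equations of [15], with no equation for $b(0)$.

### 2.2. Estimation and inference

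The linear instrument $x$ supplies only as many equations as are needed to propagate a given $b(0)$. To detect bending we use nonlinear instruments. Fix a sparsity level $s\le p$, where $s=p$ is the dense case. Let $\mathcal A$ consist of the sets
$$\{x:\ |v_1^{\mathrm T}w|\le1,\ \Pi(v_1^{\mathrm T}w,\dots,v_8^{\mathrm T}w)>0\},$$
where $\|v_j\|_0\le2s$ and $\Pi$ is a polynomial of degree at most six. For a constant $L\ge1$, let $\mathcal B$ be the set of measurable curves on $[0,\ell]$ with $x_0^{\mathrm T}b(0)=t_0$, $\|b(0)\|\le L$ and $\|b(u)\|_0\le s$ for all $u$. Put
$$\mathcal T_n(b)=\sup_{A\in\mathcal A}\sup_{0\le u\le\ell}\big|\mathbb P_n\{1_A(x)M_b(u)\}\big|.$$

Let $\mathcal F$ consist of the functions $1_A(x)N(x^{\mathrm T}\theta)$ and $1_A(x)Y(x^{\mathrm T}\theta)$ with $A\in\mathcal A$ and $\|\theta\|_0\le s$. With independent Rademacher multipliers $\xi_1,\dots,\xi_n$, set $Z^\flat=\sup_{f\in\mathcal F}|\mathbb P_n(\xi f)|$ and
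$$\mathcal C_\alpha=\{b\in\mathcal B:\mathcal T_n(b)\le\hat c_\alpha\},\qquad \hat c_\alpha=(2+\ell)\Big\{2Z^\flat+5\sqrt{\log(1/\alpha)/(2n)}\Big\}.$$
This is our confidence set, and any of its elements serves as the estimator.

## 3. Theoretical Analysis

### 3.1. Regularity conditions

Call a curve *exceptional* if $\beta'''=\mu\beta'$ for some $\mu\in\mathbb R$. These are the curves spanned by $\{1,e^{\nu u},e^{-\nu u}\}$, $\{1,u,u^2\}$ or $\{1,\cos\nu u,\sin\nu u\}$, so they trace conics or lines. Define
$$\kappa(\beta)=\inf_{c\in\mathbb R^{p-1}}\|\psi'-c\phi'\|_\infty,\qquad \gamma(\beta)=\inf\{\|\beta-\bar\beta\|_\infty:\bar\beta\text{ exceptional}\}.$$
The bending $\kappa(\beta)$ vanishes exactly for location–scale models.

**Condition 3.1** (Random design). For any $k\le8$ orthonormal vectors $v_1,\dots,v_k$, the vector $(v_j^{\mathrm T}w)_{j\le k}$ has a density that is at least $1/L$ on $[-1/L,1/L]^k$. For $k=1$, this density is at most $L$.

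**Condition 3.2** (Coefficient curve). We have $\beta\in C^4(I)$, $\|\beta(0)\|\le L$, and $\|\beta(u)\|_0\le s$ on $I$. Almost surely, $Q_x'\ge1/L$ and $|Q_x^{(j)}|\le L$ on $I$ for $1\le j\le4$.

**Condition 3.3** (At-risk probability). Almost surely, $u\mapsto R(Q_x(u)|x)$ is $L$-Lipschitz and at least $1/L$ on $I$.

**Condition 3.4** (Separation). $\gamma(\beta)\ge1/L$.

Condition 3.1 holds for all centered log-concave designs whose covariance eigenvalues lie between positive constants. Indeed, an isotropic log-concave density in $\mathbb R^k$ is bounded above, and bounded below near the origin, in terms of $k$ alone [14]. Conditions 3.2 and 3.3 concern only the window and require no regularity of the censoring or entry law in $x$. By Lemma A.5, every smooth curve with $\phi'>0$ that is not exceptional on $[0,\ell]$ has $\gamma(\beta)>0$.

### 3.2. Identification and uniform rate of convergence

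Let $b$ satisfy $x_0^{\mathrm T}b(0)=t_0$. For $x$ near $x_0$, let $a(w)$ be the solution near zero of $Q_x(a)=x^{\mathrm T}b(0)$. We call $b$ *compatible* with $\beta$ if
$$x^{\mathrm T}b(u)=Q_x(u+a(w))\qquad\text{for all } u\in[0,\ell]\text{ and all } x\text{ near }x_0 .$$
The hazard at time $Q_x(u)$ is $1/Q_x'(u)$, so compatibility means that the two curves generate the same conditional hazard.

**Theorem 3.1** (Identification). *Let $\beta\in C^3(I)$ with $\phi'>0$. If $b\ne\beta$ is compatible with $\beta$, then there are $\mu\in\mathbb R$ and $c_0,c_1,c_2\in\mathbb R^{p-1}$, with $c_2\neq0$, such that on $[0,\ell]$*
$$\phi'''=\mu\phi',\qquad \psi=c_0+c_1\phi+c_2\phi',\qquad b=(\phi,\ c_0+c_1\phi-c_2\phi').\tag{3}$$
*Conversely, if the first two equations hold on $I$, the third defines a compatible curve. In particular:*

*(i) A nonexceptional curve is compatible only with itself.*

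*(ii) There are at most two compatible curves unless $\beta''=\nu\beta'$ on $[0,\ell]$ for some $\nu$.*

*(iii) If $\beta''=\nu\beta'$ on $I$, every initial slope extends to a compatible curve.*

The equation $\beta''=\nu\beta'$ describes location–scale models with generalized Pareto errors. Our main result makes part (i) quantitative.

**Theorem 3.2** (Coverage and uniform rate). *Let $0<\alpha<1/2$ and $\epsilon_n=\sqrt{\{s\log(ep/s)+\log(1/\alpha)\}/n}$.*

*(i) If $\beta\in\mathcal B$, then $\mathbb P(\beta\in\mathcal C_\alpha)\ge1-\alpha$ for every $n$.*

*(ii) Assume Conditions 3.1–3.4 and write $\kappa=\kappa(\beta)$. There are constants $c,C_0>0$ such that, if $\epsilon_n\le c$, then with probability at least $1-2\alpha$ we have $\beta\in\mathcal C_\alpha$ and*
$$\sup_{b\in\mathcal C_\alpha}\|b-\beta\|_\infty\lesssim\begin{cases}\epsilon_n/\kappa,&\kappa\ge C_0\epsilon_n^{1/3},\\[2pt] \kappa+\epsilon_n^{1/2},&\kappa<C_0\epsilon_n^{1/3}.\end{cases}\tag{4}$$

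For $\kappa\asymp1$ and $\alpha=1/n$, the dense rate is $\sqrt{(p+\log n)/n}$. This is the order obtained in [7] when there is no early censoring at all. The bound is $\epsilon_n^{1/2}$ at $\kappa=0$ and is always $O(\epsilon_n^{1/3})$. The procedure does not use $\kappa$.

**Remark 3.1.** One extra number converts $\beta$ into $\beta^*$. It may come from a life table for the reference profile. Alternatively, if a known subgroup is followed from the origin without early censoring, then $\tau_0$ is the mean of $N(x^{\mathrm T}\beta(0))$ in that subgroup.

### 3.3. Minimax lower bounds

Fix $t_0$, $\pi\in(0,1)$, and $\ell,\delta$ with $\ell+2\delta<H(\tau_U)-H(\tau_L)$. Let $\mathcal P_\kappa$ be the set of models with $V=-\infty$ that satisfy (1), Conditions 3.1–3.4 and $\kappa/2\le\kappa(\beta)\le2\kappa$, and in which censoring below the window has probability at most $\pi$. Infima below are over all estimators.

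**Theorem 3.3** (Lower bounds). *Let $3\le s\le p$, $K>0$ and $\bar\epsilon_n=\sqrt{s\log(ep/s)/n}$, and let $L$ be a sufficiently large constant. There is $c>0$ such that the following hold for all $n$ and all $0<\kappa\le c$.*

*(i) For every $\tau\in[\tau_L,\tau_U]$, $\ \inf_{\hat b}\sup_{\mathcal P_\kappa}\mathbb P\{\|\hat b-\beta^*(\tau)\|\ge c\}\ge1/2$.*

*(ii) With $r=\min(\bar\epsilon_n/\kappa,\ \kappa,\ s^{-1/2})$, $\ \inf_{\hat b}\sup_{\mathcal P_\kappa}\mathbb P\{\|\hat b-\beta\|_\infty\ge cr\}\ge c$.*

*(iii) If $\kappa\le Kn^{-1/6}$, then (ii) also holds with $r=\kappa$.*

*(iv) Over $\mathcal P_0$ with Condition 3.4 removed, $\ \inf_{\hat b}\sup\mathbb P\{\|\hat b-\beta\|_\infty\ge c\}\ge1/2$.*

Part (i) shows that the unknown label is unavoidable, however small $\pi$ is. For fixed $p$, parts (ii) and (iii) match (4) throughout $n^{-1/4}\le\kappa\le c$. The minimax rate is therefore $n^{-1/2}$ for $\kappa\asymp1$, $n^{-1/4}$ over $\kappa\lesssim n^{-1/4}$, and $n^{-1/6}$ over all $\kappa$. In growing dimension the bounds also match when $\kappa\ge C_0\epsilon_n^{1/3}$ or $\kappa\asymp\epsilon_n^{1/2}$, provided that $\alpha$ is fixed and the rate is $O(s^{-1/2})$.

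## 4. A Polynomial-Time Estimator

Minimizing $\mathcal T_n$ is a nonconvex problem. When early censoring is light but not vanishing, the biased Peng–Huang estimator can instead be corrected by convex programs.

In this section $V=-\infty$ and $s=p$. The analyst specifies the level $\tau_0$ instead of $t_0$. Put $\pi_0=\mathbb P\{y\le x^{\mathrm T}\beta^*(\tau_0),\Delta=0\}$, $m=\lceil\sqrt n\rceil$ and $u_k=k\ell/m$. We identify a right-continuous step curve $b$ with its values $b_k=b(u_k)$.

**Algorithm 1** (with bandwidth $h$).

1. For $k=0,\dots,m$, compute the Peng–Huang estimate
$$\tilde b_k\in\arg\min_\theta\ \mathbb P_n\Big[\Delta(x^{\mathrm T}\theta-y)_+-x^{\mathrm T}\theta\Big\{\tau_0+\frac\ell m\sum_{j<k}Y(x^{\mathrm T}\tilde b_j)\Big\}\Big].$$
2. For each $k$, choose $k'$ with $h\le|u_{k'}-u_k|\le2h$. Let $1/\hat\lambda_k(x)$ be $x^{\mathrm T}(\tilde b_{k'}-\tilde b_k)/(u_{k'}-u_k)$, clipped to $[1/L,L]$. Put $g_k=(\hat\lambda_0x,\hat\lambda_kx)\in\mathbb R^{2p}$.
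3. Put $\dot N_k=\{N(x^{\mathrm T}\tilde b_k+h)-N(x^{\mathrm T}\tilde b_k)\}/h$, and define $\dot Y_k$ likewise. Set $U_k(b)=\mathbb P_n\{g_kM_b(u_k)\}$ and
$$\hat J_ke=\mathbb P_n\Big[g_kx^{\mathrm T}\Big(\dot N_ke_k-\dot N_0e_0-\frac\ell m\sum_{j<k}\dot Y_je_j\Big)\Big].$$
4. Starting from $b^{(0)}=\tilde b$, repeat the following update $\lceil\log_2n\rceil$ times and call the output $\hat b$:
$$b^{(t+1)}\in\arg\min\Big\{\max_k\|U_k(b^{(t)})+\hat J_k(b-b^{(t)})\|:\ x_0^{\mathrm T}b_0=x_0^{\mathrm T}\tilde b_0\Big\}.$$

The algorithm solves $m+1$ linear programs and $O(\log n)$ second-order cone programs.

**Condition 4.1** (Design and local identification). We have $\mathbb Ew=0$. For unit vectors $v$, the variable $x^{\mathrm T}v$ has sub-Gaussian norm at most $L$ and second moment at least $1/L$. Almost surely, $u\mapsto R(Q_x(u)|x)$ has an $L$-Lipschitz derivative on $I$. Finally,
$$\kappa_*:=\inf_{\|v\|=1}\ \sup_{0\le u\le\ell}\ \inf_{e\in\mathbb R^p}\Big\|\frac{x^{\mathrm T}e}{Q_x'(u)}-\frac{w^{\mathrm T}v}{Q_x'(0)}\Big\|_{L_2}\ge\frac1L .$$

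**Remark 4.1.** Under Conditions 3.1 and 3.2, $\kappa_*\gtrsim\kappa(\beta)$. Indeed, the displayed norm controls the coefficients of the quadratic polynomial $x^{\mathrm T}e\,Q_x'(0)-w^{\mathrm T}v\,Q_x'(u)$, which involves at most four linear forms. Eliminating $e$ by the constant and linear terms leaves the symmetric part of $v\{\phi'(u)\psi'(0)/\phi'(0)-\psi'(u)\}^{\mathrm T}$. Its norm is at least half the norm of the vector in braces. Condition 4.1 does not require the covariates to have a joint density.

**Theorem 4.1** (Removing the initialization bias). *Assume Conditions 3.3 and 4.1, and the derivative bounds of Condition 3.2 for $j\le2$. Put $\epsilon=\sqrt{(p+\log n)/n}$. There are constants $h,c>0$ such that, if $\pi_0\vee\epsilon\le c$, then with probability at least $1-1/n$*
$$\sup_{0\le u\le\ell}\|\hat b(u)-\beta(u+\hat u)\|\lesssim\epsilon$$
*for a scalar $\hat u$ with $|\hat u|\lesssim\sqrt{\pi_0}+\epsilon$.*

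Thus the whole effect of early censoring is moved into the label.

## 5. Discussion

Linearity on a window typically supplies its own starting point, apart from the name of the starting level. Several questions remain open.

- We have no polynomial-time algorithm for heavy early censoring or delayed entry.
- In growing dimension, our bounds leave a gap when $n^{-1/6}\vee\epsilon_n^{1/2}\ll\kappa\ll\epsilon_n^{1/3}$.
- Theorem 3.2 assumes continuous covariates and more smoothness in the level than [7]. Its constants deteriorate as the window shrinks.
- The set $\mathcal C_\alpha$ is conservative, and we have not derived a limit distribution.

## Appendix A: Proofs of the Results in Section 3

We first record two consequences of the conditions. Condition 3.1 with $k=1$ and Condition 3.2 give $\phi'\ge1/L$ and $\|\beta^{(j)}\|\lesssim1$ for $1\le j\le4$. Hence $\kappa(\beta)\lesssim1$ and $\gamma(\beta)\lesssim1$.

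Next, let $q=Q_x(u)$ with $u\in[-\delta/2,\ell+\delta/2]$. For every real $r$, the difference $G(q+r|x)-G(q|x)$ has the sign of $r$, and
$$|G(q+r|x)-G(q|x)|\asymp\langle r\rangle,\qquad |R(q+r|x)-R(q|x)|\lesssim\langle r\rangle.\tag{A.1}$$
For $|r|<\delta/(2L)$, this follows from (2) and Conditions 3.2 and 3.3. For larger $|r|$, it follows because $G$ is monotone and $0\le G,R\le1$.

For a candidate $b$, write $b(0)-\beta(0)=(0,\eta v)$ with $\eta\ge0$ and $\|v\|=1$. If $\eta=0$, let $v$ be a coordinate vector. Note that $\eta\le2L$ when $b,\beta\in\mathcal B$. Define
$$d_u(w)=x^{\mathrm T}b(u)-Q_x(u+a(w)).$$
Let $\mathcal T$ be $\mathcal T_n$ with $\mathbb E$ in place of $\mathbb P_n$.

### A.1. Technical lemmas

**Lemma A.1.** With probability at least $1-\alpha$, $\sup_{\mathcal B}|\mathcal T_n-\mathcal T|\le\hat c_\alpha$. With probability at least $1-\alpha$, $\hat c_\alpha\lesssim\epsilon_n$.

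**Lemma A.2** (Small moments imply little bending). Under Conditions 3.1–3.3 there is a constant $\rho_0>0$ with the following property. Suppose that $b\in\mathcal B$, $\mathcal T(b)\le\epsilon$, $0<\rho\le\rho_0$ and $\vartheta:=\epsilon/\rho+(\eta\rho)^4\le\rho_0$. Then
$$\sup_{0\le u\le\ell}\|\nabla^jd_u(0)\|\lesssim\vartheta\rho^{-j},\qquad j=0,1,2,3,$$
with a constant that does not depend on $\rho$.

**Lemma A.3** (Differential identities). Let $\beta\in C^3(I)$, $\phi'>0$ and $\eta>0$. Put $a_j=\partial_v^ja(0)$, $E_j(u)=-\partial_v^jd_u(0)$ and $c_2=-a_1v/2$. Then $a_1=\eta/\phi'(0)$, and there are $c_1$ and $\mu$, independent of $u$, such that
$$b(u)-\beta(u)=\big(d_u(0),\ \nabla d_u(0)-2c_2\phi'(u)\big),\tag{A.2}$$
$$\psi'-c_1\phi'-c_2\phi''=-a_1^{-1}(\mathrm{Id}+vv^{\mathrm T})^{-1}\nabla^2d_u(0)v,\tag{A.3}$$
$$\phi'''-\mu\phi'=-\frac{2E_3}{a_1^3}+\frac{3a_2E_2}{a_1^4}+\frac{3E_2'}{a_1^2}.\tag{A.4}$$
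Under Conditions 3.1 and 3.2, and for $b\in\mathcal B$, we also have $a_1\asymp\eta$, $|a_2|\lesssim\eta$ and $\|c_1\|\lesssim1$.

**Lemma A.4** (Hiding the lower tail). Let $w$ be uniform on $[-1,1]^{p-1}$, and fix $t_-<t_+$ and $S_0,\pi\in(0,1)$. There is $c_*>0$ with the following property.

Let $\Lambda(t|x)$ be a cumulative hazard on $[t_-,t_+]$, with derivative $\lambda$ and $|e^{-\Lambda(t_-|x)}-S_0|\le c_*$. Let $\mathcal P(\Lambda)$ be the set of right-censoring models with this cumulative hazard on $[t_-,t_+]$, in which $C<t_-$ with conditional probability at most $\pi$ and $C=t_+$ otherwise. Then there is a law $\bar P_\lambda$, depending on $\Lambda$ only through $\lambda$, such that
$$\sup_{P\in\mathcal P(\Lambda)}P^n(E)\ge\bar P_\lambda^n(E)\qquad\text{for all } n\text{ and all events }E.$$
For hazards $\lambda,\tilde\lambda$ lying between positive constants, $\mathrm{KL}(\bar P_\lambda,\bar P_{\tilde\lambda})\lesssim\mathbb E\sup_t|\lambda-\tilde\lambda|^2$.

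**Lemma A.5.** A $C^3$ curve with $\phi'>0$ and $\gamma(\beta)=0$ is exceptional on $[0,\ell]$. This also holds for scalar curves $\beta=\phi$.

### A.2. Proof of Theorem 3.1

If $b$ is compatible, then $d_u\equiv0$ near the origin. If $\eta=0$, then $a\equiv0$ and $b=\beta$. Otherwise (A.4) gives $\phi'''=\mu\phi'$, integrating (A.3) gives the formula for $\psi$, and (A.2) gives the formula for $b$.

Conversely, write $\phi''=\mu\phi+\mu_0$. For fixed $x$, the curves $\beta$ and $b$ give the functions $Q^\pm=\alpha_0+\alpha_1\phi\pm\alpha_2\phi'$, where $\alpha_0=w^{\mathrm T}c_0$, $\alpha_1=1+w^{\mathrm T}c_1$ and $\alpha_2=w^{\mathrm T}c_2$. Direct expansion gives
$$\{(Q^\pm)'\}^2-\mu(Q^\pm-\alpha_0)^2-2\mu_0\alpha_1(Q^\pm-\alpha_0)=\alpha_1^2(\phi'^2-\mu\phi^2-2\mu_0\phi)+\alpha_2^2(\phi''^2-\mu\phi'^2).$$
The right side has zero derivative in $u$ and is the same for both signs. For $x$ near $x_0$, both functions have positive derivative on $[-\delta/2,\ell+\delta/2]$. They therefore solve the same autonomous first-order equation and are translates of each other. This is compatibility.

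Part (i) is immediate from (3). Two compatible curves other than $\beta$ give two representations of $\psi$ with different $c_2$. Then $\phi'$ is affine in $\phi$, hence so is $\psi$, and $\beta''=\nu\beta'$. This proves (ii). If $\beta''=\nu\beta'$ on $I$, both $\phi'$ and $\psi$ are affine in $\phi$, so $c_2$ can be chosen freely. This proves (iii). ∎

### A.3. Proof of Theorem 3.2

Since $\mathcal T(\beta)=0$, part (i) follows from Lemma A.1. By the same lemma, with probability at least $1-2\alpha$ we have $\beta\in\mathcal C_\alpha$, and every $b\in\mathcal C_\alpha$ satisfies $\mathcal T(b)\le2\hat c_\alpha\le\epsilon$. Here $\epsilon$ is a constant multiple of $\epsilon_n$.

Fix such a $b$. If $\eta=0$, then $d_u=x^{\mathrm T}\{b(u)-\beta(u)\}$, and Lemma A.2 with $\rho=\rho_0$ gives $\|b-\beta\|_\infty\lesssim\epsilon$. This suffices, so assume $\eta>0$.

STEP 1 (A global bound). Let $\rho$ satisfy the hypotheses of Lemma A.2, and put
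$$\omega=\frac{\vartheta}{(\eta\rho)^3}=\frac{\epsilon}{\rho^4\eta^3}+\eta\rho .$$
We claim that $\gamma(\beta)\le C_1\omega$, with $C_1$ independent of $\rho$. This is trivial for $\omega>1$, so let $\omega\le1$.

By Lemmas A.2 and A.3, the functions $E_3/a_1^3$, $a_2E_2/a_1^4$ and $E_2/a_1^2$ are $O(\omega)$, and so is the right side of (A.3). Integrating (A.4) and (A.3) therefore gives, for some $\mu_0$ and $c_0$,
$$\|\phi''-\mu\phi-\mu_0\|_\infty\lesssim\omega,\qquad\|\psi-c_0-c_1\phi-c_2\phi'\|_\infty\lesssim\omega .$$
Since $\phi(\ell)-\phi(0)\ge\ell/L$, the first bound forces $|\mu|\lesssim1$. Let $\bar\phi$ solve $\bar\phi''=\mu\bar\phi+\mu_0$ with the same initial data as $\phi$. Grönwall's inequality gives $\|\phi-\bar\phi\|_\infty+\|\phi'-\bar\phi'\|_\infty\lesssim\omega$. The curve $(\bar\phi,c_0+c_1\bar\phi+c_2\bar\phi')$ is exceptional and lies within $O(\omega)$ of $\beta$. This proves the claim.

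Now fix a constant $\rho\le\rho_0$ with $2LC_1\rho\le1/(2L)$ and $(2L\rho)^4\le\rho_0/2$. Take $c$ small enough that $\epsilon/\rho\le\rho_0/2$. The claim and Condition 3.4 yield
$$\eta^3\lesssim\epsilon.\tag{A.5}$$
Thus $\vartheta\lesssim\epsilon$. Lemma A.2, (A.2) and (A.3) now give
$$\|b-\beta\|_\infty\lesssim\eta+\epsilon,\qquad\|\psi'-c_1\phi'-c_2\phi''\|_\infty\lesssim\epsilon/\eta,\qquad\|c_2\|\asymp\eta.\tag{A.6}$$

STEP 2 (Large bending). By (A.6), $\kappa\le C_2(\eta+\epsilon/\eta)$. If $\kappa\ge C_0\epsilon_n^{1/3}$ with $C_0$ large, then (A.5) gives $C_2\eta\le\kappa/2$. Hence $\eta\lesssim\epsilon/\kappa$.

STEP 3 (Small bending). Let $c_3$ attain the infimum defining $\kappa$, so that $\|c_3\|\lesssim1$. By (A.6),
$$\|(c_3-c_1)\phi'-c_2\phi''\|_\infty\lesssim\kappa+\epsilon/\eta .$$
Taking the inner product with $c_2/\|c_2\|^2$ gives a number $\nu$ with
$$\|\phi''-\nu\phi'\|_\infty\lesssim\omega':=\kappa/\eta+\epsilon/\eta^2 .$$
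Suppose that $\omega'\le1$. Then $|\nu|\lesssim1$, and the solution of $\bar\phi''=\nu\bar\phi'$ with the initial data of $\phi$ is within $O(\omega')$ of $\phi$. The curve $(\bar\phi,\psi(0)+c_3\{\bar\phi-\phi(0)\})$ is exceptional and is within $O(\omega'+\kappa)=O(\omega')$ of $\beta$. Condition 3.4 therefore implies $\omega'\gtrsim1$ in every case, so $\eta\lesssim\kappa+\epsilon^{1/2}$.

Substituting the bounds of Steps 2 and 3 into (A.6) proves (4). ∎

### A.4. Proof of Theorem 3.3

Choose $H_0$ with $H_0+[-\delta,\ell+\delta]\subset(H(\tau_L),H(\tau_U))$, and translate time so that $t_0=\log H_0$. Fix $t_-<\log H(\tau_L)$ and $t_+>\log H(\tau_U)$. For small $|\zeta|$ and $t\in[t_-,t_+]$, let $\Lambda(t,\zeta)$ be the smooth solution near $e^t$ of
$$\log\Lambda+\zeta/\Lambda=t .$$
We apply Lemma A.4, with $S_0=\exp(-e^{t_-})$, to the cumulative hazards $\Lambda(t,v^{\mathrm T}w)+\theta$. Here $\|v\|_0\le s-1$, and $\|v\|_1+|\theta|$ is below a small constant. These models satisfy (1) with
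$$x^{\mathrm T}\beta^*(\tau)=\log\{H(\tau)-\theta\}+\frac{v^{\mathrm T}w}{H(\tau)-\theta}.$$
The curve anchored at $t_0$ is $\beta_v=(\phi,\phi'v)$ with $\phi(u)=\log(H_0+u)$, whatever the value of $\theta$.

Conditions 3.1–3.3 hold for large $L$. Since $\phi'''/\phi'$ is not constant, Lemma A.5 applied to $\phi$ gives Condition 3.4 uniformly in $v$. Moreover $\|\beta_v-\beta_{\tilde v}\|_\infty\asymp\|v-\tilde v\|$, and $\kappa(\beta_v)=\kappa_1\|v\|$ with $\kappa_1=\inf_\nu\|\phi''-\nu\phi'\|_\infty>0$.

Implicit differentiation gives $\partial_\zeta\Lambda(t,0)=-1$. The hazard $\lambda=\partial_t\Lambda$ therefore satisfies $\partial_\zeta\lambda(t,0)=0$, and so
$$|\lambda(t,\zeta)-\lambda(t,\tilde\zeta)|\lesssim(|\zeta|+|\tilde\zeta|)|\zeta-\tilde\zeta|,\qquad|\lambda(t,\zeta)-\lambda(t,-\zeta)|\lesssim|\zeta|^3 .$$
Write $\bar P_v$ for the law in Lemma A.4, which does not depend on $\theta$. Linear forms in $w$ are sub-Gaussian, whence
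$$\mathrm{KL}(\bar P_v,\bar P_{\tilde v})\lesssim(\|v\|+\|\tilde v\|)^2\|v-\tilde v\|^2,\qquad\mathrm{KL}(\bar P_v,\bar P_{-v})\lesssim\|v\|^6.\tag{A.7}$$
By Lemma A.4, it suffices to prove the lower bounds for samples from these laws. Put $v_0=(\kappa/\kappa_1,0,\dots,0)^{\mathrm T}$.

(i) Take $v=v_0$ and two distinct constant values of $\theta$. The laws coincide, while the values of $\beta^*(\tau)$ differ by a constant.

(ii) The sparse Varshamov–Gilbert bound provides $M\ge4$ vectors $\theta_j$ in the unit ball of $\mathbb R^{p-1}$ that are $(s-2)$-sparse and separated by a constant, with $\log M\gtrsim s\log(ep/s)$. Put $v_j=v_0+c'r\theta_j$ with $c'$ small. The bound $r\le s^{-1/2}$ keeps $\|v_j\|_1$ small, and $r\le\kappa$ keeps the models in $\mathcal P_\kappa$. By (A.7), the pairwise divergences of the samples are $O(c'^2n\kappa^2r^2)$, which is at most $(\log M)/16$. Fano's inequality [19, Theorem 2.5] gives the claim.

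(iii) By (A.7), the samples from $\bar P_{v_0}$ and $\bar P_{-v_0}$ have divergence $D\lesssim n\kappa^6\le K^6$. Every test between them has maximal error probability at least $e^{-D}/4$ [19, Theorem 2.2]. The two curves are at distance of order $\kappa$.

(iv) Use the cumulative hazard $H_0+t-t_0-v^{\mathrm T}w$ instead. Choose $t_\pm$ so that $0<H_0+t_--t_0<H(\tau_L)$ and $H_0+t_+-t_0>H(\tau_U)$, and set $S_0=e^{-(H_0+t_--t_0)}$. The curve is $(t_0+u,v)$, while the hazard equals one for every $v$. Compare $v=0$ with a small constant multiple of a coordinate vector. ∎

## Appendix B: Proof of Theorem 4.1

### B.1. A technical lemma

**Lemma B.1.** Let $\mathcal H$ consist of the products $f_1f_2$, where $1/f_1$ is a linear function of $x$ clipped to $[1/L,L]$, and $f_2$ is $1$, $N(x^{\mathrm T}\theta)$ or $Y(x^{\mathrm T}\theta)$ for some $\theta\in\mathbb R^p$. If Condition 4.1 holds and $\epsilon\le1$, then with probability at least $1-1/n$,
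$$\sup_{f\in\mathcal H}\|(\mathbb P_n-\mathbb E)(fxx^{\mathrm T})\|\lesssim\epsilon .$$

Taking the first column gives the same bound for $fx$. The rest of the proof is deterministic on this event. In expectations, estimated quantities are held fixed.

### B.2. Proof of the theorem

STEP 1 (The pilot). Let $\tilde e_j=\tilde b_j-\beta(u_j)$. A subgradient of the $k$th objective is
$$S_k(\theta)=\mathbb P_n\Big[x\Big\{N(x^{\mathrm T}\theta)-\tau_0-\frac\ell m\sum_{j<k}Y(x^{\mathrm T}\tilde b_j)\Big\}\Big].$$
The function $\tau_0-G(Q_x(0)|x)=\mathbb P\{C<z\le Q_x(0)|x\}$ has $L_2$ norm at most $\sqrt{\pi_0}$. By Lemma B.1, (2) and (A.1),
$$\big\|S_k(\beta(u_k)+e)-\mathbb E[x\{G(Q_x(u_k)+x^{\mathrm T}e|x)-G(Q_x(u_k)|x)\}]\big\|\lesssim B_k,$$
where $B_k=\sqrt{\pi_0}+\epsilon+m^{-1}\sum_{j<k}\|\tilde e_j\|$.

By (A.1), the inner product of the displayed expectation with $e$ is at least a constant times $\mathbb E(|x^{\mathrm T}e|\langle x^{\mathrm T}e\rangle)$. For $\|e\|\le1$ this is $\gtrsim\|e\|^2$, by the Paley–Zygmund inequality. Hence $e^{\mathrm T}S_k(\beta(u_k)+e)>0$ on a sphere of radius $O(B_k)$, provided that $B_k$ is small. By convexity, minimizers exist and lie inside this sphere. For small $c$, induction and the discrete Grönwall inequality give
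$$\max_k\|\tilde e_k\|\lesssim r_*:=\sqrt{\pi_0}+\epsilon .$$

Since $\phi'=\mathbb EQ_x'\ge1/L$, there is $\hat u=O(r_*)$ with $\phi(\hat u)=x_0^{\mathrm T}\tilde b_0$. From now on, replace $\beta$ by $\beta(\cdot+\hat u)$. This curve is feasible in step 4 of the algorithm, and the pilot is still within $O(r_*)$ of it.

The inner infimum in $\kappa_*$ is attained at a bounded $e$, and $1/Q_x'$ is Lipschitz. Shifting by $\hat u$ and restricting $u$ to the grid therefore change $\kappa_*$ by $O(r_*+1/m)$, so it remains at least $1/(2L)$.

STEP 2 (Invertibility). Put $\lambda_k=1/Q_x'(u_k)$, $R_k=R(Q_x(u_k)|x)$ and $g_k^*=(\lambda_0x,\lambda_kx)$. For a step curve $e$, let $r_k=\lambda_kx^{\mathrm T}e_k$ and $\bar r_k=r_k-r_0$. Define
$$J_ke=\mathbb E\Big[g_k^*\Big\{R_kr_k-R_0r_0-\sum_{j<k}(R_{j+1}-R_j)r_j\Big\}\Big]=\mathbb E\Big[g_k^*\Big\{R_k\bar r_k-\sum_{j<k}(R_{j+1}-R_j)\bar r_j\Big\}\Big].$$
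Suppose that $x_0^{\mathrm T}e_0=0$ and $\|e\|_\infty=1$, and put $D=\max_k\|J_ke\|$. Taking the inner product with $(-e_0,e_k)$ gives
$$\|\bar r_k\|_{L_2}^2\lesssim D+\|\bar r_k\|_{L_2}\,m^{-1}\sum_{j<k}\|\bar r_j\|_{L_2}.$$
Solving this quadratic inequality and applying Grönwall's inequality yields $\max_k\|\bar r_k\|_{L_2}\lesssim\sqrt D$. The lower bound on $\kappa_*$ gives $\|e_0\|\lesssim\sqrt D$. Then $\|e_k\|\lesssim\|\bar r_k\|_{L_2}+\|r_0\|_{L_2}\lesssim\sqrt D$ for every $k$. Thus $D\gtrsim1$, that is,
$$\max_k\|J_ke\|\gtrsim\|e\|_\infty\qquad\text{whenever }x_0^{\mathrm T}e_0=0.\tag{B.1}$$

STEP 3 (Contraction). On the window, $G(\cdot|x)$ and $R(\cdot|x)$ have bounded Lipschitz derivatives. At $Q_x(u_k)$, these equal $\lambda_kR_k$ and $\lambda_k(m/\ell)(R_{k+1}-R_k)+O(1/m)$, respectively.

Put $\varrho=h+r_*/h$. By (A.1), the conditional means of $\dot N_k$ and $\dot Y_k$ differ from these derivatives by $O(h+|x^{\mathrm T}\tilde e_k|/h)$, which is $O(\varrho)$ in $L_4$. Likewise $\|\hat\lambda_k-\lambda_k\|_{L_4}\lesssim\varrho$. Hölder's inequality and Lemma B.1 give
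$$\max_k\|(\hat J_k-J_k)e\|\lesssim\varrho\|e\|_\infty.\tag{B.2}$$

The first-order Taylor remainders of $G$ and $R$ at $Q_x(u_k)$ are $O(r^2)$ for every real increment $r$. For small $r$ this is smoothness, and for large $r$ it is boundedness. Together with (2) and Lemma B.1, this shows that for $b_k=\beta(u_k)+e_k$,
$$\max_k\|U_k(b)-J_ke\|\lesssim\epsilon+\varrho\|e\|_\infty+\|e\|_\infty^2.\tag{B.3}$$

Let $e^{(t)}$ be the error of $b^{(t)}$ on the grid. Since $\beta$ is feasible, the definition of $b^{(t+1)}$ and the triangle inequality give
$$\max_k\|\hat J_ke^{(t+1)}\|\le2\max_k\|U_k(b^{(t)})-\hat J_ke^{(t)}\|.$$
For small $\varrho$, (B.1)–(B.3) imply
$$\|e^{(t+1)}\|_\infty\le C_3\big\{\epsilon+(\varrho+\|e^{(t)}\|_\infty)\|e^{(t)}\|_\infty\big\}.$$
Choose $h$ small, and then $c$ small. By induction the errors remain $O(r_*)$ and satisfy $\|e^{(t+1)}\|_\infty\le C_3\epsilon+\|e^{(t)}\|_\infty/2$. After $\lceil\log_2n\rceil$ steps the error on the grid is $O(\epsilon)$. Passing to all $u$ costs $O(1/m)=O(\epsilon)$. ∎

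## Appendix C: Proofs of the Technical Lemmas

We use two standard facts.

- **(F1)** Sets defined by a fixed Boolean combination of a bounded number of polynomial inequalities, of bounded degree in $q$ real parameters, form a class of VC dimension $O(q)$ [5].
- **(F2)** If $f$ ranges over the indicators of a class of VC dimension $O(q)$ and $W\in L_2$, then $\mathbb E\sup_f|(\mathbb P_n-\mathbb E)(Wf)|\lesssim\|W\|_{L_2}\sqrt{q/n}$ [20, Theorems 2.6.7 and 2.14.1].

### C.1. Proof of Lemma A.1

Let $Z=\sup_{\mathcal F}|(\mathbb P_n-\mathbb E)f|$, so that $\sup_{\mathcal B}|\mathcal T_n-\mathcal T|\le(2+\ell)Z$. Symmetrization gives $\mathbb E(Z-2Z^\flat)\le0$. Replacing one observation and its multiplier changes $Z-2Z^\flat$ by at most $5/n$. McDiarmid's inequality proves the first claim.

Each $f\in\mathcal F$ involves at most $17s$ coordinates of $x$. By (F1), $\mathcal F$ is a union of $\exp\{O(s\log(ep/s))\}$ classes of VC dimension $O(s)$. Apply (F2) with $W=\xi$, and then McDiarmid's inequality, to each class. A union bound gives $Z^\flat\lesssim\epsilon_n$ with probability at least $1-\alpha$. ∎

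### C.2. Proof of Lemma A.2

Let $\Omega=\{|v^{\mathrm T}w|\le\rho\}$ and $\zeta=\eta v^{\mathrm T}w$. Take $\rho_0\le\min\{1/L,\delta/(4L^2)\}$. Almost everywhere on $\Omega$, the equation $Q_x(a)=Q_x(0)+\zeta$ has a unique solution $a(w)\in[-\delta/2,\delta/2]$. Put $q_u=Q_x(u+a(w))$. Subtracting (2) from the conditional mean of $M_b$ gives, on $\Omega$,
$$\mathbb E\{M_b(u)|x\}=G(q_u+d_u|x)-G(q_u|x)-\int_0^u\{R(q_t+d_t|x)-R(q_t|x)\}\,dt.\tag{C.1}$$

We first approximate the sign of $d_u$ by an instrument. For fixed $x$ and $u$, we have $q_u=\Gamma(\zeta)$, where
$$\Gamma(\zeta)=Q_x\big(u+Q_x^{-1}(Q_x(0)+\zeta)\big).$$
By Condition 3.2, $\Gamma$ has a bounded fourth derivative. Let $f_u=x^{\mathrm T}b(u)-\sum_{j=0}^3\Gamma^{(j)}(0)\zeta^j/j!$. Then $|f_u-d_u|\lesssim(\eta\rho)^4$ on $\Omega$.

Repeated differentiation of $\Gamma'=Q_x'(u+a)/Q_x'(a)$ shows that, for $1\le j\le3$, the product $Q_x'(0)^{2j-1}\Gamma^{(j)}(0)$ is a polynomial of degree $j$ in $Q_x^{(i)}(0)$ and $Q_x^{(i)}(u)$, $1\le i\le j$. Therefore $\Pi_u=Q_x'(0)^5f_u$ is a polynomial of degree at most six in eight linear forms of $w$. Their coefficient vectors are $v$, the slope of $b(u)-\beta(u)$, and $\psi^{(i)}(0)$ and $\psi^{(i)}(u)$ for $i=1,2,3$.

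All eight vectors are $2s$-sparse. For the derivatives, note that a coordinate with a nonzero derivative of some order at $u$ is nonzero on a punctured neighbourhood of $u$. Hence $\Omega$ and $\Omega\cap\{\Pi_u>0\}$ belong to $\mathcal A$.

Put $\sigma_u=2\cdot1(\Pi_u>0)-1$, so that $|\mathbb E\{1_\Omega\sigma_uM_b(u)\}|\le3\epsilon$. If $\sigma_ud_u<0$, then $|d_u|\le|d_u-f_u|$. By (A.1), on $\Omega$,
$$\sigma_u\{G(q_u+d_u|x)-G(q_u|x)\}\ge c\langle d_u\rangle-O\big((\eta\rho)^4\big).$$
Also $\mathbb P(\Omega)\le2L\rho$. Multiplying (C.1) by $1_\Omega\sigma_u$ and taking expectations gives
$$\mathbb E(1_\Omega\langle d_u\rangle)\lesssim\rho\vartheta+\int_0^u\mathbb E(1_\Omega\langle d_t\rangle)\,dt .$$
By Grönwall's inequality the left side is $O(\rho\vartheta)$. Consequently $\mathbb E(1_\Omega\langle\Pi_u\rangle)\lesssim\rho\vartheta$.

Extend $v$ to an orthonormal basis, of size $k\le8$, of the span of the eight vectors. In these coordinates, consider the box $\mathcal K=[-\rho,\rho]\times[-1/L,1/L]^{k-1}$. By Condition 3.1, the Lebesgue average of $\langle\Pi_u\rangle$ over $\mathcal K$ is $O(\vartheta)$.

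Let $M=\sup_{\mathcal K}|\Pi_u|$, so that $\langle\Pi_u\rangle\ge|\Pi_u|/(M\vee1)$ on $\mathcal K$. Rescale $\mathcal K$ to a cube and use the equivalence of norms on polynomials of degree at most six. This gives $\langle M\rangle\lesssim\vartheta$, and hence $M\lesssim\vartheta$ if $\rho_0$ is small. The same equivalence gives $\|\nabla^j\Pi_u(0)\|\lesssim\vartheta\rho^{-j}$.

Since $Q_x'(0)=\phi'(0)+w^{\mathrm T}\psi'(0)$ with $\phi'(0)\ge1/L$ and $\|\psi'(0)\|\lesssim1$, Leibniz's rule transfers these bounds to $f_u$. Finally, $d_u-f_u=O(\|w\|^4)$ near the origin, so the derivatives of $d_u$ and $f_u$ at the origin agree up to order three. ∎

### C.3. Proof of Lemma A.3

We have $d_u(w)=x^{\mathrm T}b(u)-\phi(u+a)-w^{\mathrm T}\psi(u+a)$, with $a(0)=0$ and $d_0\equiv0$. One differentiation gives $\nabla a(0)=\eta v/\phi'(0)$ and (A.2). A second gives
$$-\nabla^2d_u(0)=\phi'\,\nabla^2a(0)+a_1^2\phi''vv^{\mathrm T}+a_1(\psi'v^{\mathrm T}+v\psi'^{\mathrm T}).\tag{C.2}$$
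Apply this matrix to $v$ and multiply by $a_1^{-1}(\mathrm{Id}+vv^{\mathrm T})^{-1}$. Since $(\mathrm{Id}+vv^{\mathrm T})^{-1}v=v/2$, we obtain (A.3) with
$$c_1=-a_1^{-1}(\mathrm{Id}+vv^{\mathrm T})^{-1}\nabla^2a(0)v .$$
Under the stated conditions, (C.2) at $u=0$ gives $\|\nabla^2a(0)\|\lesssim\eta$. This proves the bounds on $a_2$ and $c_1$.

With $\chi=v^{\mathrm T}\psi$, differentiation along $v$ gives
$$E_2=a_2\phi'+a_1^2\phi''+2a_1\chi',$$
$$E_3=a_3\phi'+3a_1a_2\phi''+a_1^3\phi'''+3a_2\chi'+3a_1^2\chi''.$$
The terms in $\chi'$, $\chi''$ and $\phi''$ cancel in the combination
$$E_3-\frac{3a_2}{2a_1}E_2-\frac{3a_1}{2}E_2'=\Big(a_3-\frac{3a_2^2}{2a_1}\Big)\phi'-\frac{a_1^3}{2}\phi'''.$$
This is (A.4) with $\mu=(2a_1a_3-3a_2^2)/a_1^4$. ∎

### C.4. Proof of Lemma A.4

Put $S=S(x)=e^{-\Lambda(t_-|x)}$, $\sigma=(1+S_0)/2$, $\varsigma=(1-S_0)/4$ and $g=1-\pi/2$. For a sign $\xi$, define
$$\sigma_\xi=\sigma+\xi\varsigma,\qquad g_\xi=g\Big\{\frac{S_0}{S}+\xi\frac{\sigma}{\varsigma}\Big(1-\frac{S_0}{S}\Big)\Big\}.$$
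For small $c_*$ we have $S<\sigma_\xi<1$ and $1-\pi\le g_\xi\le1$.

Take three consecutive unit intervals ending at $t_-$. Given $x$ and $\xi$, generate $z$ and $C$ independently as follows.

- The response $z$ is uniform on the first interval with probability $1-\sigma_\xi$, and uniform on the third with probability $\sigma_\xi-S$. Otherwise it exceeds $t_-$ and has hazard $\lambda$ up to $t_+$.
- The time $C$ is uniform on the second interval with probability $1-g_\xi$, and equals $t_+$ otherwise.

The probabilities of remaining under observation after the three intervals are $\sigma_\xi$, $\sigma_\xi g_\xi$ and $Sg_\xi$. Their averages over $\xi=\pm1$ are $\sigma$, $\sigma g$ and $S_0g$, which do not involve $S$. The observed law with an independent uniform sign therefore depends only on $\lambda$. Call it $\bar P_\lambda$.

Partition the cube into $J$ cells of equal probability, and give each cell an independent uniform sign. Every realization makes $\xi$ a function of $x$, and so defines a member of $\mathcal P(\Lambda)$. If the $n$ covariate vectors fall into distinct cells, the mixture over signs has the same conditional law as $\bar P_\lambda^n$. The total variation distance between the two is thus at most $n^2/J$. Letting $J\to\infty$ proves the first claim.

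For the second claim, the divergence equals
$$\mathbb E\int_{t_-}^{t_+}Y(t)\{\lambda\log(\lambda/\tilde\lambda)-\lambda+\tilde\lambda\}\,dt,$$
and the expression in braces is $O(|\lambda-\tilde\lambda|^2)$. ∎

### C.5. Proof of Lemma A.5

The explicit solutions show that every exceptional curve satisfies
$$\beta(u+3h)-\beta(u-3h)=\theta_h\{\beta(u+h)-\beta(u-h)\},$$
with a scalar $\theta_h$ that does not depend on $u$. If such curves converge uniformly to a curve with strictly increasing intercept, the scalars converge and the identity passes to the limit. Taylor expansion of the limit curve as $h\to0$ gives $\theta_h\to3$, and then $(\theta_h-3)\beta'(u)=4h^2\beta'''(u)+o(h^2)$. Hence $\beta'''=\mu\beta'$ with $\mu=\lim_{h\to0}(\theta_h-3)/(4h^2)$. ∎

### C.6. Proof of Lemma B.1

Write $f_1=\int_0^L1(f_1>r)\,dr$. Each level set is a halfspace or is trivial. By (F1), it therefore suffices to treat the indicators $f$ of a class of VC dimension $O(p)$.

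Fix a unit vector $v$, and put $W=(x^{\mathrm T}v)^2$ and $Z_v=\sup_f|(\mathbb P_n-\mathbb E)(Wf)|$. By (F2), $\mathbb EZ_v\lesssim\sqrt{p/n}$. The $i$th Doob martingale difference of $Z_v$ is at most $(W_i+\mathbb EW)/n$ in absolute value, and $W_i$ is subexponential and independent of the past. Bernstein's inequality for martingales gives
$$Z_v\lesssim\sqrt{(p+t)/n}+t/n$$
with probability at least $1-e^{-t}$. Take $t=p\log9+\log n$ and a union bound over a $1/4$-net of the sphere with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. ∎

## References

[1] Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.* **3** 463–482.

[2] De Backer, M., El Ghouch, A. and Van Keilegom, I. (2019). An adapted loss function for censored quantile regression. *J. Amer. Statist. Assoc.* **114** 1126–1137.

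[3] Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Ann. Statist.* **2** 267–277.

[4] Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* **72** 1601–1615.

[5] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** 131–148.

[6] Graf, H. and Sauer, R. (1924). Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. *Sitzungsber. Bayer. Akad. Wiss.* 119–156.

[7] He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. *Ann. Statist.* **50** 2899–2924.

[8] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

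[9] Huang, Y. (2010). Quantile calculus and censored regression. *Ann. Statist.* **38** 1607–1637.

[10] Huang, Y., Ma, H., Zhang, B. and Zheng, Q. (2026). Censored quantile regression for streaming data. arXiv:2612.04839.

[11] Khan, S. and Tamer, E. (2009). Inference on endogenously censored regression models using conditional moment inequalities. *J. Econometrics* **152** 104–119.

[12] Lai, T. L. and Ying, Z. (1991). Rank regression methods for left-truncated and right-censored data. *Ann. Statist.* **19** 531–556.

[13] Leng, C. and Tong, X. (2013). A quantile regression estimator for censored data. *Bernoulli* **19** 344–361.

[14] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[15] Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. *J. Amer. Statist. Assoc.* **103** 637–649.

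[16] Portnoy, S. (2003). Censored regression quantiles. *J. Amer. Statist. Assoc.* **98** 1001–1012.

[17] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

[18] Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6** 243–284.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[21] Wang, H. J. and Wang, L. (2009). Locally weighted censored quantile regression. *J. Amer. Statist. Assoc.* **104** 1117–1128.

[22] Zheng, Q., Peng, L. and He, X. (2018). High dimensional censored quantile regression. *Ann. Statist.* **46** 308–343.
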